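# A SHORT PROOF OF THE OPTIMALITY OF KL-BASED FIXED WIDTH CONFIDENCE INTERVALS FOR THE MEAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samples from a single parameter exponential family are observed until one can report an interval of width at most $\varepsilon$ that misses the mean with probability at most $\delta$. Deep, Bassamboo, Juneja, and Zeevi found the least expected sample size as $\delta\to0$, and an algorithm **P1** that attains it. We give a short, self-contained proof of their result: the lower bound, and the coverage, stability and optimality of **P1**, with its threshold unchanged. The log-likelihood ratios at two fixed means are random walks with equal drift, and both sample size bounds follow by controlling their fluctuations with Doob's inequality. The proof needs neither of the two numbered assumptions of the original, and it gives explicit bounds for every $\delta$.

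## 1 INTRODUCTION AND LITERATURE REVIEW

The main result of (Deep, Bassamboo, Juneja, and Zeevi 2022), henceforth DBJZ, is that a confidence interval (CI) of width $\varepsilon$ costs asymptotically $\log(1/\delta)/D$ samples. Here $D$ is the common Kullback–Leibler (KL) divergence from the true mean $\mu$ to two points $\mu^L<\mu<\mu^R$ that are $\varepsilon$ apart. The result consists of a lower bound (their Theorem 2), the validity and stability of an algorithm **P1** (their Theorem 6), and the optimality of **P1**, almost surely and in expectation (their Theorem 7). We prove all three, with the following simplifications.

a) DBJZ follow the random endpoints of the CI. This takes a uniform bound involving the implicit function $\mu\mapsto\mu^L$, an extra hypothesis to secure that bound, and a subsequence argument. We examine only the two fixed points $\mu^L$ and $\mu^R$. This gives two inequalities for the stopping time (Lemma 3), from which termination, the almost sure limit and stability follow directly.

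b) DBJZ obtain convergence in expectation through uniform integrability, by estimating the second moment of the stopping time. We take the expectation of one of the two inequalities.

c) The lower bound of DBJZ assumes that the reported interval converges, and splits into cases according to its limit. We use the same two fixed points and Jensen's inequality, which covers all algorithms at once.

For coverage, DBJZ quote a deviation inequality of (Kaufmann and Koolen 2021). We prove what is needed directly. Beyond basic measure theory, we use only the strong law of large numbers, optional stopping, and the maximal inequalities of Ville and Doob.

**Related work and credit.** The techniques are classical. Our contribution is the reduction that lets them settle this problem. The lower bound adapts the argument of (Hoeffding 1960), which bounds the expected length of a sequential test between two distributions when the data come from a third. Comparing a stopping rule at times $\tau-1$ and $\tau$ is the device of (Chow and Robbins 1965). Truncating a stopping time before taking expectations is standard in sequential analysis (Siegmund 1985). The coverage proof is the peeling argument of (Garivier and Cappé 2011) and (Garivier 2013), with blocks fitted to the threshold of **P1**.

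The closest recent analysis is that of (Garivier and Kaufmann 2021), for tests of overlapping hypotheses. Their Gaussian lower bound also uses two alternatives. It truncates time and the likelihood ratio, and then removes a slack parameter. Their asymptotic upper bound splits a tail sum along a concentration event. We need neither step.

Asymptotic lower bounds without stability are already known for bandit problems with finitely many answers (Degenne and Koolen 2019), and with infinitely many answers under compactness and sub-Gaussian assumptions (Poiani, Bernasconi, and Celli 2025). The approach of DBJZ has been extended to A/B tests and to fixed sample sizes in (Deep, Bassamboo, and Juneja 2024; 2026).

Section 2 fixes the setting. Sections 3 and 4 state the results, Section 5 gives an example, and Section 6 concludes. The proofs are in Section 7, and the two facts we need about the threshold are checked in Section 8.

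## 2 PROBLEM DESCRIPTION

Let $\{p_\theta:\theta\in\Theta\}$ have densities $\exp(\theta x-b(\theta))$ with respect to a measure on $\mathbb R$. Here $\Theta$ is an open interval, and $b$ is twice differentiable and strictly convex. The possible means form the open interval $S=b'(\Theta)$. The parameter $\theta_q$ with mean $q\in S$ is continuous and strictly increasing in $q$.

Under $\mathbb P_q$, the samples $X_1,X_2,\ldots$ are i.i.d. with law $p_{\theta_q}$. They generate the filtration $(\mathscr F_n)$, and $\hat\mu_n$ is the average of the first $n$. The true mean is $\mu$, and $\mathbb P$ and $\mathbb E$ refer to $\mathbb P_\mu$.

**Definition 1** An algorithm consists of a stopping time $\tau$ and an $\mathscr F_\tau$-measurable interval $I$ of width at most $\varepsilon$. It has **$(\varepsilon,\delta)$-coverage** if $\mathbb P_q(\tau<\infty)=1$ and $\mathbb P_q(q\notin I)\le\delta$ for every $q\in S$. A family of algorithms indexed by $\delta$ is **stable** if the endpoints of $I$ converge in probability to constants as $\delta\to0$.

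For $x\in\mathbb R$ and $q\in S$, put

$$\ell(x,q)=\theta_qx-b(\theta_q),\qquad d(x,q)=\sup_{q'\in S}\ell(x,q')-\ell(x,q)\in[0,\infty].\tag{1}$$

If $x\in S$, the supremum is attained at $q'=x$, and $d(x,q)$ is the KL divergence of $p_{\theta_x}$ with respect to $p_{\theta_q}$. Formula (1) also covers sample averages outside $S$, such as that of a Bernoulli sample containing only zeros. The function $d$ is continuous on $S\times S$. Also, $d(\mu,q)$ vanishes at $q=\mu$ and increases strictly as $q$ moves away from $\mu$ on either side.

As in DBJZ, the results are stated in terms of the points $\mu^L,\mu^R\in S$ that solve

$$\mu^R=\mu^L+\varepsilon,\qquad d(\mu,\mu^L)=d(\mu,\mu^R)=:D.\tag{2}$$

Monotonicity forces $\mu^L<\mu<\mu^R$ and $D>0$. It also gives uniqueness, because shifting such a pair raises one divergence and lowers the other.

Statements involving $D$ presuppose, here as in DBJZ, that (2) has a solution. It does whenever $\varepsilon$ is less than the length of $S$ and $d(\mu,\cdot)$ tends to infinity at both ends of $S$. Indeed, the length of $\{q:d(\mu,q)\le r\}$ then grows continuously with $r$, from zero to the length of $S$. This covers the Gaussian, Bernoulli, Poisson and Gamma families.

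Finally, let

$$W_n=\sum_{i=1}^n(X_i-\mu),\qquad \sigma^2=\operatorname{Var}(X_1)<\infty,\qquad \lambda=\max\{\theta_\mu-\theta_{\mu^L},\ \theta_{\mu^R}-\theta_\mu\}.$$

## 3 LOWER BOUND

**Theorem 1** The stopping time $\tau_\delta$ of any algorithm with $(\varepsilon,\delta)$-coverage satisfies

$$D\,\mathbb E[\tau_\delta]+2\lambda\sigma\sqrt{\mathbb E[\tau_\delta]}\ \ge\ \log\frac1{2\delta}.\tag{3}$$

Consequently, for any family of such algorithms,

$$\liminf_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\ge\frac1D.\tag{4}$$

**Remark.** Theorem 2 of DBJZ is (4) for stable families (their Assumption 1). Its denominator is $\log(1/(2.4\delta))$, which gives the same limit.

## 4 ASYMPTOTIC OPTIMALITY AND STABILITY OF ALGORITHM P1

After $n\ge1$ samples, **P1** computes

$$C_n=\{q\in S:d(\hat\mu_n,q)\le\beta(n,\delta)\},\qquad \mu_n^L=\inf C_n,\qquad \mu_n^R=\sup C_n.$$

It stops at the first time $n=\tau_\delta$ with $\mu_n^R-\mu_n^L\le\varepsilon$, and reports $[\mu_n^L,\mu_n^R]$. The threshold is

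$$\beta(n,\delta)=\frac{3\log(1+\log n)+T_\delta}{n},\tag{5}$$

where $T_\delta$ is the constant chosen by DBJZ. Section 8 recalls its definition and shows that, for some $a=a(\delta)\ge1/\log(3/2)>2$,

$$T_\delta=e^{1/a}\log\frac{3.28\,a^2}{\delta},\qquad\text{and that}\qquad \lim_{\delta\to0}\frac{T_\delta}{\log(1/\delta)}=1.\tag{6}$$

We use two lemmas. The first gives coverage at all times.

**Lemma 2** For every $\mu\in S$ and $\delta\in(0,1)$, we have $\mathbb P(\exists n:\mu\notin C_n)\le\delta$. Moreover, almost surely, $d(\hat\mu_n,\mu)<\infty$ and $C_n\ne\emptyset$ for all $n$ and $\delta$.

The second says that **P1** stops when $nD$ reaches $T_\delta$, up to errors that do not involve $\delta$.

**Lemma 3** Almost surely, for all $\delta\in(0,1)$ and all integers $n\ge0$,

$$n<\tau_\delta\quad\Longrightarrow\quad nD\le T_\delta+\lambda|W_n|+3\sqrt n,\tag{7}$$

$$n=\tau_\delta\quad\Longrightarrow\quad T_\delta\le nD+\lambda|W_n|+n\,d(\hat\mu_n,\mu).\tag{8}$$

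The next two theorems contain Theorems 6 and 7 of DBJZ.

**Theorem 4 (Coverage and stability of P1)**

a) For every $\delta\in(0,1)$, $\tau_\delta<\infty$ almost surely.

b) For every $\delta\in(0,1)$, $\mathbb P\big(\mu\notin[\mu^L_{\tau_\delta},\mu^R_{\tau_\delta}]\big)\le\delta$.

c) Almost surely, $\mu^L_{\tau_\delta}\to\mu^L$ and $\mu^R_{\tau_\delta}\to\mu^R$ as $\delta\to0$.

**Theorem 5 (Optimality of P1)** For every $\delta\in(0,1)$, $\mathbb E[\tau_\delta]$ is finite and

$$D\,\mathbb E[\tau_\delta]\le T_\delta+D+(2\lambda\sigma+3)\sqrt{\mathbb E[\tau_\delta]}.\tag{9}$$

Furthermore,

$$\lim_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}=\frac1D\ \text{ almost surely},\qquad\text{and}\qquad\lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=\frac1D.$$

## 5 AN EXAMPLE

DBJZ prove their Theorems 6 and 7 under their Assumption 2. It asks that $d(x,x+\varepsilon)$ have a finite limit as $x\downarrow\inf S$, and likewise $d(x,x-\varepsilon)$ as $x\uparrow\sup S$.

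Removing this assumption matters for the exponential distributions used in their experiments. There $S=(0,\infty)$, and

$$d(x,x+\varepsilon)=\frac{x}{x+\varepsilon}-1+\log\frac{x+\varepsilon}{x}\longrightarrow\infty\qquad\text{as }x\downarrow0.$$

So the assumption fails, although DBJZ list the Gamma family among those that satisfy it. Theorems 4 and 5 do apply. For their values $\mu=1$ and $\varepsilon=0.1$, equation (2) gives $\mu^L\approx0.9517$ and $1/D\approx801$.

## 6 CONCLUSION

The sample size is governed by the log-likelihood ratios of $\mu$ against $\mu^L$ and $\mu^R$. Both lie within $\lambda|W_n|$ of $nD$. At a stopping time $\tau$, this error has mean $O(\sqrt{\mathbb E[\tau]})$, which yields the matching bounds (3) and (9). The analysis of **P1** relies on two points being enough to enclose an interval, so confidence regions in higher dimensions would need a further argument.

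## 7 PROOFS

**Preliminaries.** Let $Z_n(q)=n[\ell(\hat\mu_n,\mu)-\ell(\hat\mu_n,q)]$ be the log-likelihood ratio of $\mu$ against $q$. It is convex and continuous in $\theta_q$, and $Z_n(\mu)=0$. Directly from (1),

$$Z_n(q)=n\,d(\mu,q)+(\theta_\mu-\theta_q)W_n,\qquad n\,d(\hat\mu_n,q)=Z_n(q)+n\,d(\hat\mu_n,\mu).\tag{10}$$

The variable $e^{-Z_n(q)}$ is the density of $\mathbb P_q$ with respect to $\mathbb P$ on $\mathscr F_n$. Hence it is a nonnegative $\mathbb P$-martingale of mean one. *Ville's inequality* (Ville 1939) states that the probability that such a martingale ever reaches a level $c>0$ is at most $1/c$.

*Doob's inequality* (Doob 1953) states that $\mathbb E[\max_{n\le m}M_n^2]\le4\,\mathbb E[M_m^2]$ for a square integrable martingale $M$. Apply it to $M_n=W_{n\wedge\nu}$, where $\nu$ is a stopping time with finite mean. Optional stopping of the martingale $W_n^2-n\sigma^2$ gives $\mathbb E[M_m^2]=\sigma^2\mathbb E[m\wedge\nu]$. Letting $m\to\infty$ and using the Cauchy–Schwarz inequality, we get

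$$\mathbb E\Big[\max_{n\le\nu}|W_n|\Big]\le2\sigma\sqrt{\mathbb E[\nu]}.\tag{11}$$

Below we write $\tau$ for $\tau_\delta$.

**Proof of Theorem 1** We may assume $\mathbb E[\tau]<\infty$. Take $q_1\in S$ with $q_1<\mu^L$, and let $q_2=\mu^R$. These points are more than $\varepsilon$ apart, so $I$ misses at least one of them.

Put $D'=\max_id(\mu,q_i)$ and $\lambda'=\max_i|\theta_\mu-\theta_{q_i}|$. By (10), both $Z_\tau(q_i)$ are at most $Y=D'\tau+\lambda'|W_\tau|$. Changing measure on each event $\{\tau=n\}$, and then applying Jensen's inequality, gives

$$2\delta\ \ge\ \sum_{i=1}^2\mathbb P_{q_i}(q_i\notin I)\ =\ \mathbb E\Big[\sum_{i=1}^2e^{-Z_\tau(q_i)}\mathbf 1\{q_i\notin I\}\Big]\ \ge\ \mathbb E[e^{-Y}]\ \ge\ e^{-\mathbb E[Y]}.$$

By (11), $\mathbb E[Y]\le D'\,\mathbb E[\tau]+2\lambda'\sigma\sqrt{\mathbb E[\tau]}$. Letting $q_1\uparrow\mu^L$ proves (3).

As $\delta\to0$, (3) forces $\mathbb E[\tau]\to\infty$. Its left side is therefore $(D+o(1))\,\mathbb E[\tau]$, which proves (4). ∎

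**Proof of Lemma 2** We first prove the maximal form of Chernoff's bound: for $t,r>0$,

$$\mathbb P\big(\exists n\ge t:\ d(\hat\mu_n,\mu)>r\big)\le2e^{-tr}.\tag{12}$$

Let $B=\{y>\mu:d(y,\mu)>r\}$, and suppose $y\in B$. By (1), there is a $q\in S$ for which the affine function $f(x)=\ell(x,q)-\ell(x,\mu)$ has $f(y)>r$. Since $f(\mu)\le0$, we have $f>r$ on $[y,\infty)$. As $e^{-Z_n(q)}=e^{nf(\hat\mu_n)}$, Ville's inequality gives

$$\mathbb P(\exists n\ge t:\hat\mu_n\ge y)\le e^{-tr}.$$

If $B$ is nonempty, it is covered by a nondecreasing sequence of half-lines $[y,\infty)$ with $y\in B$. Hence $\mathbb P(\exists n\ge t:\hat\mu_n\in B)\le e^{-tr}$. The same argument applies to the left of $\mu$, and (12) follows.

Now let $t_k=e^{k/a}$ for $k\ge0$. If $t_k\le n<t_{k+1}$, then (5), (6) and $e^{1/a}\le3/2$ give

$$t_k\,\beta(n,\delta)\ \ge\ e^{-1/a}\Big[3\log\Big(1+\frac ka\Big)+T_\delta\Big]\ \ge\ 2\log\Big(1+\frac ka\Big)+\log\frac{2a^2}\delta\ =\ \log\frac{2(a+k)^2}{\delta}.$$

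By (12) with $t=t_k$, the probability that $\mu\notin C_n$ for some $n$ in this block is at most $\delta/(a+k)^2$. Since $a>2$, these bounds sum to less than $\delta$.

If $d(\hat\mu_n,\mu)=\infty$, then $\mu\notin C_n$ for every $\delta$, so this event has probability zero. Otherwise (1) gives $\inf_qd(\hat\mu_n,q)=0$, so $C_n\neq\emptyset$ for every $\delta$. ∎

**Proof of Lemma 3** Work on the almost sure event of Lemma 2. The case $n=0$ is trivial, so let $n\ge1$ and write $\beta=\beta(n,\delta)$. By (10), and because $0\le\log(1+\log n)\le\sqrt n$,

$$|Z_n(q)-nD|\le\lambda|W_n|\ \text{ for }q\in\{\mu^L,\mu^R\},\qquad\text{and}\qquad T_\delta\le n\beta\le T_\delta+3\sqrt n.$$

Suppose the inequality in (7) fails. Then $Z_n(q)>n\beta$ at both $\mu^L$ and $\mu^R$. The set $\{q:Z_n(q)\le n\beta\}$ contains $\mu$ and is an interval by convexity, so it lies in $(\mu^L,\mu^R)$. By (10), it contains $C_n$. Thus $\mu_n^R-\mu_n^L\le\varepsilon$, and $\tau\le n$.

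Suppose the inequality in (8) fails. Then (10) gives $d(\hat\mu_n,q)<\beta$ at both $\mu^L$ and $\mu^R$. By continuity, $C_n$ contains a neighborhood of each. Thus $\mu_n^R-\mu_n^L>\varepsilon$, and $\tau\ne n$. ∎

**Proof of Theorem 4** Almost every sample path satisfies the almost sure statements of Lemmas 2 and 3 and, by the strong law, $W_n/n\to0$. On such a path, $\hat\mu_n\to\mu$ and $d(\hat\mu_n,\mu)\to0$. Parts a) and c) are proved on these paths.

**a) Termination.** Since $D>0$, the inequality in (7) fails for large $n$. Hence $\tau<\infty$ for every $\delta$.

**b) Coverage.** The reported interval contains $C_\tau$, so Lemma 2 applies.

**c) Stability.** For each $n$, the right side of the inequality in (8) is finite and independent of $\delta$. Since $T_\delta\to\infty$, it follows that $\tau\to\infty$ as $\delta\to0$. Use (7) at $n=\tau-1$ and (8) at $n=\tau$, and divide by $\tau$. All error terms tend to zero, leaving

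$$T_\delta/\tau\longrightarrow D.\tag{13}$$

If $\mu^L<q<\mu^R$, then $d(\hat\mu_\tau,q)\to d(\mu,q)<D$, whereas $\beta(\tau,\delta)\ge T_\delta/\tau\to D$. So $q\in C_\tau$ for all small $\delta$. Therefore $\limsup\mu^L_\tau\le\mu^L$ and $\liminf\mu^R_\tau\ge\mu^R$. Since $\mu_\tau^R-\mu_\tau^L\le\varepsilon=\mu^R-\mu^L$, both endpoints converge as claimed. ∎

**Proof of Theorem 5**

**a) Almost sure limit.** Combine (13) with (6).

**b) Limit in expectation.** For an integer $m\ge1$, let $\nu=\tau\wedge m$. By (7) at $n=\nu-1$,

$$D\nu\le T_\delta+D+\lambda\max_{n\le\nu}|W_n|+3\sqrt\nu.$$

Take expectations. By (11) and $\mathbb E[\sqrt\nu]\le\sqrt{\mathbb E[\nu]}$,

$$D\,\mathbb E[\nu]\le T_\delta+D+(2\lambda\sigma+3)\sqrt{\mathbb E[\nu]}.$$

This bounds $\mathbb E[\nu]$ uniformly in $m$. Monotone convergence then gives $\mathbb E[\tau]<\infty$ and (9).

By part a) and Fatou's lemma, $\liminf_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\ge1/D$. In particular $\mathbb E[\tau]\to\infty$, so (9) reads $(D-o(1))\,\mathbb E[\tau]\le T_\delta$. With (6), this is the matching upper limit. ∎

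## 8 THE THRESHOLD $\beta(n,\delta)$

Let $\psi(s)=s-\log s$ for $s\ge1$, let $a_0=1/\log(3/2)$, and let $u=\frac12\big[\log(2/\delta)+\log1.64\big]$. The constant that DBJZ write as $\mathscr T(\log(2/\delta))$, following (Kaufmann and Koolen 2021), is

$$T_\delta=\begin{cases}2\,e^{1/\psi^{-1}(u)}\,\psi^{-1}(u)&\text{if }u\ge\psi^{-1}(a_0),\\[2pt] 3\,\big(u-\log\log(3/2)\big)&\text{otherwise.}\end{cases}$$

In the first case, take $a=\psi^{-1}(u)$. Then $a=u+\log a$, and $a\ge u\ge a_0$ because $\psi^{-1}(s)\ge s$. In the second case, take $a=a_0$, so that $e^{1/a}=3/2$. In both cases,

$$T_\delta=2e^{1/a}(u+\log a)=e^{1/a}\log\frac{3.28\,a^2}{\delta}.$$

As $\delta\to0$, the first case applies, $a\to\infty$, and $u/a=1-(\log a)/a\to1$. Hence $T_\delta=2ae^{1/a}\sim2u\sim\log(1/\delta)$. This proves (6).
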